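# Error Estimation for Randomized Least-Squares Algorithms in Any Norm and in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lopes, Wang and Mahoney (2018) showed that the bootstrap estimates the error of a sketched least-squares solution in any norm, provided that the number of unknowns $d$ is fixed, the sketch size $m$ diverges, and the inputs converge. In practice, however, $m$ is a moderate multiple of $d$. We determine how large $d$ may be, keeping their assumption on the sketch and allowing every input and every norm. Their two algorithms estimate the error quantile with relative error $O((d/m+1/B)^c)$ from $B$ resamples, so $d=o(m)$ suffices. For the iterative Hessian sketch, no method with the same inputs is uniformly consistent beyond this range. For the classic sketch, the bootstrap can undercover beyond it, but we give a subsampling method that is consistent for all $d\le\gamma_0m$, where $\gamma_0<1$ is any constant.

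## 1. Introduction

Sketching replaces a tall least-squares (LS) problem by a much smaller random one. The resulting solution has a random error, which the user would like to assess without returning to the full data. Lopes, Wang and Mahoney (2018), abbreviated LWM, proposed doing so by resampling the rows of the sketch.

Their guarantee is a limit theorem with $d$ fixed, while their experiments use sketch sizes between $5d$ and $50d$. At such sizes the solution is not approximately linear in the sketched data, and the delta method behind the guarantee does not apply. This paper gives finite-sample guarantees in high dimensions and identifies where they become impossible.

### 1.1 Setup and Background

Let $A\in\mathbb R^{n\times d}$ have rank $d$, let $b\in\mathbb R^n$, and let $x_{\rm opt}$ minimize $|Ax-b|$, where $|\cdot|$ is the Euclidean norm. These inputs are deterministic. Sketching matrices are random and of size $m\times n$.

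**Classic Sketch (CS).** With $\tilde A=SA$ and $\tilde b=Sb$, the output $\tilde x$ minimizes $|\tilde Ax-\tilde b|$.

**Iterative Hessian Sketch (IHS).** From a fixed $\hat x_0$, the method of Pilanci and Wainwright (2016) computes
$$\hat x_t=\hat x_{t-1}-(\tilde A_t^\top\tilde A_t)^{-1}g_{t-1},\qquad \tilde A_t=S_tA,\quad g_{t-1}=A^\top(A\hat x_{t-1}-b).$$
The Hessian sketch is the case $t=1$, $\hat x_0=0$.

### 1.2 Problem Formulation

Fix $\alpha\in(0,1)$ and a norm $\|\cdot\|_\circ$ on $\mathbb R^d$. Let $\mathcal E$ denote $\|\tilde x-x_{\rm opt}\|_\circ$ or $\|\hat x_t-x_{\rm opt}\|_\circ$, and let $q$ be its $(1-\alpha)$-quantile. For IHS, probabilities and quantiles are conditional on $S_1,\dots,S_{t-1}$. Unconditional coverage follows by averaging.

Call an estimate $\varepsilon$ **$\delta$-accurate** if
$$\mathbb P\big(|\varepsilon-q|\le\delta q\big)\ge1-\delta\qquad\text{and}\qquad\mathbb P\big(\mathcal E\le(1+\delta)\varepsilon\big)\ge1-\alpha-\delta.\tag{1}$$
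Thus $(1+\delta)\varepsilon$ is an approximately valid error bound, and it is close to the ideal bound $q$. The first condition implies the second with $2\delta$ in place of $\delta$.

### 1.3 Main Contributions

1. The algorithms of LWM are $o(1)$-accurate when $d=o(m)$ and $B\to\infty$, uniformly over inputs, norms and iteration counts (Theorem 1). Their theorem is recovered as a special case.
2. For CS, a new method is $o(1)$-accurate with the same uniformity when $d\le\gamma_0m$ (Theorem 2).
3. The condition $d=o(m)$ cannot be dropped for the CS bootstrap, or for any IHS error estimate with the same inputs (Theorem 3).

The main tool is a joint Gaussian approximation for arbitrary norms of reweighted LS solutions (Proposition 1).

### 1.4 Related work

Ahfock, Astle and Richardson (2021) give exact distributions for Gaussian sketches. Wang, Zhang and Dobriban (2024) treat many sketches without requiring the inputs to converge, and Narahara, Kawashima and Kanamori (2026) extend LWM to ridge regression. Both of the latter papers fix $d$. Zhang, Lee and Dobriban (2023) allow growing dimension for a fixed number of linear functionals of the solution. The kurtosis term in our covariance formulas is known from this line of work.

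In regression, El Karoui and Purdom (2018) and Clarté et al. (2024) show that resampling misestimates variances in proportional dimension, and the former propose model-dependent corrections. Chang, Kuchibhotla and Rinaldo (2023) treat linear contrasts under misspecification beyond $d=o(\sqrt m)$. Han and Xu (2023) obtain weighted $\ell_q$ risks in proportional dimension for designs built from independent entries, with independent noise. In a non-Gaussian sketch, the whitened columns and the residual are only uncorrelated.

Berry–Esseen bounds over convex sets do cover all norms. However, those of Cai, Yang and Zhang (2026) for nonlinear statistics require at least $d=o(\sqrt m)$ here, and the sharp bounds of Zhilova (2026) concern linear sums. Techniques that we borrow are credited where they are used.

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $\xi$ denotes an independent standard Gaussian vector, and $\mathbf e_j$ is a standard basis vector. An average over the rows $i=1,\dots,m$ is written $\langle\cdot\rangle$. Singular subproblems may be assigned any solution.

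## 2. Method

Sections 2.1 and 2.2 recall the algorithms of LWM. Section 2.3 gives the new one.

### 2.1 Error Estimation for CS

> **Algorithm 1.** For $l=1,\dots,B$, draw $m$ rows of $(\tilde A,\tilde b)$ with replacement, compute their LS solution $\tilde x^*$, and set $\varepsilon_l^*=\|\tilde x^*-\tilde x\|_\circ$. Return the empirical $(1-\alpha)$-quantile of these values.

### 2.2 Error Estimation for IHS

> **Algorithm 2.** For $l=1,\dots,B$, draw $m$ rows of $\tilde A_t$ with replacement, redo the last update with them to get $\hat x_t^*$, and set $\varepsilon_l^*=\|\hat x_t^*-\hat x_t\|_\circ$. Return the empirical $(1-\alpha)$-quantile of these values.

### 2.3 Extrapolating with respect to the subsample size for CS

Suppose $d\le\gamma_0m$ with $\gamma_0<1$. For an integer $J$ and $j=1,\dots,J$, define
$$m_j=\Big\lceil m\Big(\frac{1+\gamma_0}2+\frac{j(1-\gamma_0)}{4J}\Big)\Big\rceil,\qquad z_j=\frac{(1+\gamma_0)m}{2m_j+(1-\gamma_0)m},\qquad\lambda_j=(1-z_j^2)\prod_{i\ne j}\frac{z_i(1-z_iz_j)}{z_i-z_j}.$$
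For $\eta\in(0,1]$, let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[1+\eta,\infty)$, and be linear in between.

> **Algorithm 3.** For $j=1,\dots,J$ and $l=1,\dots,B$:
> 1. Draw $m_j$ rows of $(\tilde A,\tilde b)$ without replacement, and compute their LS solution $\tilde x^*$.
> 2. Set $\varepsilon^*_{jl}=\sqrt{(m_j-d)/(m-m_j)}\;\|\tilde x^*-\tilde x\|_\circ$.
>
> With $\hat F_j(x)=B^{-1}\sum_l\chi(\varepsilon_{jl}^*/x)$, return $\inf\{x>0:\sum_j\lambda_j\hat F_j(x)\ge1-\alpha\}$.

**Heuristic interpretation of Algorithm 3.** In whitened coordinates, the CS error behaves like a Gaussian vector with covariance $(1-d/m)^{-1}I+K$. Here $K$ is an unknown matrix arising from the kurtosis of the sketch. The rescaled subsample error has the same covariance with $K$ replaced by $(1-d/m_j)K$. The weights $\lambda_j$ remove this discrepancy by extrapolating to $m_j=\infty$. Extrapolation of resampling distributions goes back to Bickel and Yahav (1988), and the weights are the classical ones for recovering a bounded analytic function (Osipenko, 1976).

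### 2.4 Computational Cost

Algorithm 3 solves $JB$ independent problems, each at cost $O(md^2)$, and we take $J=O(\log m)$. Its last step needs only a sort, because the weighted sum is piecewise linear in $1/x$. None of these costs depends on $n$.

## 3. Main Result

We use Assumption 2 of LWM unchanged, and omit their assumption on $A$ and $b$.

**Assumption 1.** The entries of $\sqrt mS$ are i.i.d. with mean $0$, variance $1$, fourth moment $\kappa>1$, and finite eighth moment. For IHS, $S_1,\dots,S_t$ are independent copies of $S$.

**Constants.** Positive constants $C,c$ depend only on $\alpha$, the law of the entries, and, where relevant, $\gamma_0$ and the tuning constant $a$. They never depend on $n,d,m,t,B,A,b$ or the norm.

**Theorem 1.** *Under Assumption 1, the outputs $\varepsilon$ of Algorithms 1 and 2 are $\delta$-accurate with*
$$\delta=C\,(d/m+1/B)^c.$$
*Moreover,*
$$\mathbb P(\mathcal E\le\varepsilon)\ge1-\alpha-\delta\sqrt d.\tag{2}$$
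*This probability is also at most $1-\alpha+\delta\sqrt d$, unless $Ax_{\rm opt}=b$ (for CS) or $\hat x_{t-1}=x_{\rm opt}$ (for IHS).*

**Theorem 2.** *For every $\gamma_0\in(0,1)$ there is $a_0>0$, depending only on $\gamma_0$, with the following property. Fix $a\in(0,a_0]$, put $N=\min(m,B)$, and take $J=\lceil a\log N\rceil$ and $\eta=N^{-a}$. If Assumption 1 holds, $d\le\gamma_0m$ and $N\ge C$, then Algorithm 3 is $\delta$-accurate with $\delta=CN^{-c}$.*

**Theorem 3.** *Let $m,B\to\infty$ and $d/m\to\gamma\in(0,1)$.*

*(a) Suppose Assumption 1 holds with $\kappa>3$. For every sufficiently small $\gamma$, there are inputs and norms for which Algorithm 1 satisfies $\lim\mathbb P(\mathcal E\le\varepsilon)<1-\alpha$. This remains true if $\varepsilon$ is multiplied by $1+o(1)$.*

*(b) Consider IHS with $t=1$ and a Gaussian sketch. For every $\gamma$, there are $\delta_0>0$, a sequence of norms, and two sequences of inputs with the following property. For all large $m$, any randomized estimate $\varepsilon$ based on $(\tilde A_1,g_0,\hat x_0,\hat x_1)$ has $\mathbb P(|\varepsilon-q|>\delta_0q)\ge1/11$ on one of the two inputs.*

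**Remarks.** For fixed $d$, inequality (2) gives the theorem of LWM, with a rate and without their assumption on the inputs. It remains informative when $d$ is a small power of $\min(m,B)$. For larger $d$, our coverage guarantee includes the factor $1+\delta$ in (1). The exponents $c$ produced by the proofs are small and have not been optimized. As in the theorem of LWM, structured sketches such as the SRHT are not covered.

## 4. Conclusion

Uniformly consistent error estimation in arbitrary norms is possible for IHS exactly when $d=o(m)$, and the ordinary bootstrap attains this range. For CS it is possible whenever $d/m$ stays bounded away from one. These results are theoretical, and the practical tuning of Algorithm 3 remains to be studied.

## Outline of Appendices

Appendix A states the Gaussian approximation and proves Theorem 1. Appendices B and C prove Theorems 2 and 3. Appendix D proves the Gaussian approximation. By increasing $C$, we may assume throughout that $m$ and $B$ are large.

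## Appendix A. Proof of Theorem 1

### A.1 Reduction to weighted least squares

Put $\gamma=d/m$, $H=A^\top A$ and $U=AH^{-1/2}$. Let $s_i$ be the rows of $\sqrt mS$ or $\sqrt mS_t$. For a unit vector $r\in\mathbb R^n$, define
$$x_i=U^\top s_i,\qquad y_i=r\cdot s_i,\qquad\mu=U^\top r,\qquad K=(\kappa-3)U^\top{\rm diag}(r\circ r)U,$$
where $\circ$ is the entrywise product. A row $s$ satisfies
$$\|u\cdot s\|_{L^8}\le C|u|,\qquad\|s^\top Ms-{\rm tr}M\|_{L^4}\le C\|M\|_F,\qquad\|s^\top Ms\|_{L^4}\le C\|M\|_*,\tag{3}$$
by Lemma B.26 of Bai and Silverstein (2010). For symmetric $M,M'$, direct expansion gives
$${\rm Cov}(s^\top Ms,s^\top M's)=2\,{\rm tr}(MM')+(\kappa-3)\sum_jM_{jj}M'_{jj}.\tag{4}$$
In particular, ${\rm Var}(s^\top Ms)\ge\min(2,\kappa-1)\|M\|_F^2$. Taking $M$ to be the symmetric part of $Uur^\top$ shows that
$$\Sigma_0:={\rm Cov}(x_iy_i)=I+\mu\mu^\top+K,\qquad cI\preceq\Sigma_0\preceq CI.\tag{5}$$

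Fix a constant $\epsilon_0>0$, on which $C,c$ may depend. Call $w\in\mathbb R^m$ **admissible** if $w_i\in\{0\}\cup[1,\log m]$, $\langle w\rangle=1$, $\langle w^2\rangle\le3$, and the number $k$ of nonzero weights is at least $(1+\epsilon_0)d$. By Cauchy–Schwarz, $k\ge m/3$. Define $\tau,\pi_i,\rho$ by
$$\Big\langle\frac{w\tau}{1+w\tau}\Big\rangle=\gamma,\qquad\pi_i=\frac{w_i}{1+w_i\tau},\qquad\rho=\frac\tau\gamma=\frac1{\langle\pi\rangle}.$$
Then $\gamma\le\tau\le d/(k-d)$, so $1\le\rho\le C$. Set
$$\theta(w)=\langle wxx^\top\rangle^{-1}\big(\langle wxy\rangle-\mu/\rho\big).$$

Let $x(w)$ be the CS solution or last IHS iterate computed with row weights $w$. For CS, write $b-Ax_{\rm opt}=\vartheta r$, so that $\mu=0$. For IHS, write $A(\hat x_{t-1}-x_{\rm opt})=\vartheta r$, so that $r=U\mu$. The normal equations give
$$H^{1/2}(x(w)-x_{\rm opt})=\begin{cases}\vartheta\,\theta(w)&\text{for CS},\\ \vartheta\,\{(1-\rho)\mu+\rho\,\theta(w)\}&\text{for IHS}.\end{cases}\tag{6}$$
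If $\vartheta=0$, every nonsingular subproblem has error zero. Singular subproblems have probability $O(m^{-1/2})$ by Lemma 3 and the weight estimates below, so Theorem 1 follows from Markov's inequality. Assume now that $\vartheta>0$.

For three admissible vectors $w_1,w_2,w_3$, put $\theta_k=\theta(w_k)$ and
$$Z=\sqrt m(\theta_1,\theta_2,\theta_3),\qquad\nu_{kl}=\rho_k\rho_l\langle\pi_k\pi_l\rangle.$$
We have $\nu_{kl}\le C$ and $\gamma\nu_{kl}\le\max_i\tau_l\pi_{li}\le1-c/\log m$. Let $Y\in\mathbb R^{3d}$ be centered Gaussian with covariance $\boldsymbol\Sigma$ having blocks
$$\boldsymbol\Sigma_{kl}=\nu_{kl}\Big(\frac I{1-\gamma\nu_{kl}}+\mu\mu^\top+K\Big).\tag{7}$$
These blocks equal $\nu_{kl}\Sigma_0+\sum_{j\ge1}\gamma^j\nu_{kl}^{j+1}I$, so $\boldsymbol\Sigma\succeq0$ by the Schur product theorem.

Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$ with $\mathbb E\|\xi\|\le1$. A supporting linear functional shows that $\|u\|\le2|u|$. Let $\mathcal F$ be the class of $C^2$ functions on $\mathbb R^{3d}$ with
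$$|f(z)-f(z')|\le\sum_{k=1}^3\|z_k-z'_k\|,\qquad\sup_z\|D^2f(z)\|_*\le1.$$
Write $d_{\mathcal F}(Z,Y)=\sup|\mathbb Ef(Z)-\mathbb Ef(Y)|$, where the supremum is over $f\in\mathcal F$ with $|f|\le1$.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that, for all admissible weights and all such seminorms,*
$$d_{\mathcal F}(Z,Y)\le C\big(m^{-c_0}+|\mu|\sqrt\gamma\big).$$

We also use the fact that two centered Gaussian vectors satisfy
$$d_{\mathcal F}(Y,Y')\le\tfrac12\|{\rm Cov}\,Y-{\rm Cov}\,Y'\|_{\rm op}.\tag{8}$$
This follows by interpolating their covariances and integrating by parts.

### A.2 High-level proof

We may assume that $\gamma$ is below a small constant, and take $\epsilon_0=1$. Let $w_1$ be the vector of ones, and let $w_2,w_3$ be the multinomial counts of two resamples.

With probability $1-O(m^{-1/2})$, all counts are at most $\log m$, and the empirical joint moments of $(w_2,w_3)$ up to degree four are within $m^{-1/4}$ of those of independent Poisson(1) variables. Indeed, $\mathbb P(w_{2i}\ge j)\le1/j!$, and those empirical moments have bias and variance $O(1/m)$. On this event the weights are admissible. Since $\pi_i=w_i-\tau w_i^2+O(\gamma^2w_i^3)$,
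$$\rho_k=1+\gamma\langle w_k^2\rangle+O(\gamma^2),\qquad\nu_{kl}=1+1\{k=l\ne1\}+O(\gamma+m^{-1/4}).$$

It follows that $Y$ and $(\rho_kY_k)_k$ have covariances within $C(\gamma+m^{-1/4})$, in operator norm, of that of $(G_0,G_0+G_1,G_0+G_2)$. Here the $G_j$ are independent $N(0,\Sigma_0)$ vectors.

Put $\beta=-\sqrt m\gamma\mu$. By (6), the shifts of the true and resampled errors are $\sqrt m(1-\rho_1)\mu$ and $\sqrt m(\rho_1-\rho_k)\mu$, for $k=2,3$. Each equals $(1+O(\gamma+m^{-1/4}))\beta$.

Choose $\|z\|$ proportional to $\|H^{-1/2}z\|_\circ$, with $\|\beta\|+\mathbb E\|\xi\|=1$. Rescale all errors so that they are measured by this norm after multiplying (6) by $\sqrt m/\vartheta$. Let $V=\|\beta+G_0\|$.

We now compare two replicates with two independent copies of $V$, a device due to Hoeffding (1952). Put $\omega=(\gamma+1/B)^c$ with $c$ small. Proposition 1, (8) and Lemma 1 below show that every $L$-Lipschitz function $\phi$ with values in $[0,1]$, where $L\ge1$, satisfies
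$$|\mathbb E\phi(\mathcal E)-\mathbb E\phi(V)|+|\mathbb E\phi(\varepsilon_1^*)-\mathbb E\phi(V)|+|\mathbb E\phi(\varepsilon_1^*)\phi(\varepsilon_2^*)-(\mathbb E\phi(V))^2|\le CL\omega.\tag{9}$$
Expanding the square gives
$$\mathbb E\Big(B^{-1}\sum_l\phi(\varepsilon_l^*)-\mathbb E\phi(V)\Big)^2\le CL\omega+1/B.\tag{10}$$

Let $q_0$ be the $(1-\alpha)$-quantile of $V$, and put $u=\omega^{1/4}$. Take $\phi$ to fall linearly from $1$ to $0$ on $[q_0+u,q_0+2u]$, and then on $[q_0-2u,q_0-u]$. By Lemma 2, $\mathbb E\phi(V)$ is at least $1-\alpha+cu$ in the first case and at most $1-\alpha-cu$ in the second. Hence (9), (10) and Chebyshev's inequality yield
$$|q-q_0|\le2u,\qquad\mathbb P(|\varepsilon-q_0|>2u)\le Cu.$$
Since $q_0\ge c$, this proves (1).

Applying (9) to the adjacent ramps shows that $\mathbb P(\mathcal E\le\varepsilon)$ lies between $\mathbb P(V\le q_0-3u)-Cu$ and $\mathbb P(V\le q_0+3u)+Cu$. As $|\beta|\le\sqrt d$, Lemma 2(iii) proves (2) and its upper counterpart. ∎

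### A.3 Supporting lemmas

**Lemma 1.** *Let $T_jz=\beta_j+\sum_ka_{jk}z_k$ for $j=1,2$, where $\beta_j\in\mathbb R^d$ and $|a_{jk}|\le C$. Let $\Phi:\mathbb R^2\to[0,1]$ be $L$-Lipschitz, with $L\ge1$. If $d_{\mathcal F}(Z,Y)\le\omega\le1$, then the expectations of $\Phi(\|T_1\cdot\|,\|T_2\cdot\|)$ at $Z$ and $Y$ differ by at most $CL\sqrt\omega$.*

*Proof.* For $\sigma\le1$, the function $g(z)=\mathbb E\|z+\sigma\xi\|$ is convex, is 1-Lipschitz for $\|\cdot\|$, and is within $\sigma$ of $\|z\|$. Convexity and integration by parts give
$$\|D^2g(z)\|_*={\rm tr}\,D^2g(z)=\sigma^{-1}\mathbb E\big[\xi\cdot(\nabla\|\cdot\|)(z+\sigma\xi)\big]\le1/\sigma.\tag{11}$$
(A similar trace bound is used by Abernethy et al., 2014.) Replace the norm by $g$, and $\Phi$ by its Gaussian smoothing at scale $\sigma$. The composite function changes by at most $CL\sigma$ and now belongs to $(CL/\sigma)\mathcal F$. Take $\sigma=\sqrt\omega$. ∎

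**Lemma 2.** *Let $V=\|\beta+\Sigma^{1/2}\xi\|$, where $cI\preceq\Sigma\preceq CI$ and $\|\cdot\|$ is a norm with $\|\beta\|+\mathbb E\|\xi\|=1$. Let $q_0$ be its $(1-\alpha)$-quantile. For $x>0$ and $u\in(0,1]$:*

*(i) $\mathbb P(V\le x)\le Cx^{2/3}$, and $c\le q_0\le C$.*

*(ii) $\pm\{\mathbb P(V\le q_0\pm u)-(1-\alpha)\}\ge cu$.*

*(iii) $\mathbb P(x<V\le(1+u)x)\le Cu(\sqrt d+|\beta|)$.*

*Proof.* Let $L\le C$ be the Lipschitz constant of $z\mapsto\|\Sigma^{1/2}z\|$. Then $V$ dominates the absolute value of a Gaussian variable with variance $L^2$, so $\mathbb P(V\le x)\le x/L$. Jensen's inequality and symmetry give $c\le\mathbb EV\le C$, and the Gaussian Poincaré inequality gives ${\rm Var}\,V\le L^2$. Thus $\mathbb P(V\le x)\le\min(x/L,CL^2)$ for small $x$. Together with Markov's inequality, this proves (i).

The law of $V$ is continuous. By Gaussian isoperimetry, the standard normal quantile of $\mathbb P(V\le x)$ increases by at least $u/L$ when $x$ increases by $u$. This proves (ii). For (iii), apply Pinsker's inequality to the laws of $\beta+\Sigma^{1/2}\xi$ and $(\beta+\Sigma^{1/2}\xi)/(1+u)$. ∎

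## Appendix B. Proof of Theorem 2

Take $\epsilon_0=(1-\gamma_0)/2$, assume for now that $\vartheta>0$, and normalize as in Appendix A.2 with $\mu=\beta=0$. Define
$$\Sigma(\zeta)=\frac I{1-\gamma}+(1-\gamma\zeta)K,\qquad V_\zeta=\|\Sigma(\zeta)^{1/2}\xi\|,\qquad\Psi_x(\zeta)=\mathbb E\chi(V_\zeta/x),\qquad\zeta_j=\frac m{m_j}.$$

**Extrapolation.** The eigenvalues $k_i$ of $K$ satisfy $\sum_i|k_i|\le|\kappa-3|$, and $1+k_i\ge c$ by (5). Let $\mathcal D$ be the closed complex disc with diameter $[-1,1/\gamma_0]$. On $\mathcal D$ we have $0\le1-\gamma\,{\rm Re}\,\zeta\le1/(1-\gamma)$. The eigenvalues $\sigma_i$ of $\Sigma(\zeta)$ therefore satisfy ${\rm Re}\,\sigma_i\ge c$ and $|{\rm Im}\,\sigma_i|\le C|k_i|$.

Hence the density of $N(0,\Sigma(\zeta))$ extends analytically to a neighborhood of $\mathcal D$. Its $L^1$ norm on $\mathcal D$ is
$$\prod_i\big(|\sigma_i|/{\rm Re}\,\sigma_i\big)^{1/2}\le\exp\Big(C\sum_ik_i^2\Big)\le C.$$
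So $\Psi_x$ is analytic and bounded by $C$ on $\mathcal D$, uniformly in $x$.

The map $z=(1+\gamma_0)\zeta/(2+(1-\gamma_0)\zeta)$ sends $\mathcal D$ to the unit disc, $0$ to $0$, and $\zeta_j$ to $z_j\le(1+\gamma_0)/2$. The product $\mathcal B(z)=\prod_j(z-z_j)/(1-z_jz)$ has modulus one on the unit circle, and $\lambda_j=-\mathcal B(0)/(z_j\mathcal B'(z_j))$. Applying the residue theorem to $\Psi_x(\zeta(z))/(z\mathcal B(z))$ gives
$$\Big|\Psi_x(0)-\sum_j\lambda_j\Psi_x(\zeta_j)\Big|\le C|\mathcal B(0)|\le C\Big(\frac{1+\gamma_0}2\Big)^J.\tag{12}$$
Since $|z_i-z_j|\ge c|i-j|/J$, we have $|\lambda_j|\le(J/c)^{J-1}/((j-1)!(J-j)!)$. Thus $\sum_j|\lambda_j|\le e^{C_1J}$, where $C_1\ge1$ depends only on $\gamma_0$.

**Sampling error.** Let $w_1$ be the vector of ones. Let $w_2,w_3$ be $\zeta_j$ times the indicators of independent random subsets $\mathcal I,\mathcal I'$ of size $m_j$. These weights are admissible, and
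$$\nu_{1k}=1,\qquad\nu_{22}=\nu_{33}=\zeta_j,\qquad\nu_{23}=m|\mathcal I\cap\mathcal I'|/m_j^2.$$
By Chebyshev's inequality, $|\nu_{23}-1|\le m^{-1/4}$ with probability $1-O(m^{-1/2})$. On that event, (7) gives ${\rm Cov}\,Y_1=\Sigma(0)$ and
$${\rm Cov}(Y_2-Y_1)=\frac{m-m_j}{m_j-d}\,\Sigma(\zeta_j),\qquad\|{\rm Cov}(Y_2-Y_1,Y_3-Y_1)\|_{\rm op}\le Cm^{-1/4}.$$
Because $\mu=0$, the argument for (10) gives an absolute constant $c_1\in(0,1)$ such that
$$\mathbb E\big(\hat F_j(x)-\Psi_x(\zeta_j)\big)^2\le Cm^{-c_1}\big(1+(\eta x)^{-1}\big)+1/B.$$

Take $a_0=c_1/(18C_1)$. The last bound is at most $CN^{-c_1/3}$ when $x\ge N^{-c_1/3}$. Monotonicity in $x$ and Lemma 2(i) extend this estimate to all $x>0$. Comparing the two monotone functions on a grid of $\lceil N^{c_1/9}\rceil$ quantiles of $x\mapsto\Psi_x(\zeta_j)$ yields
$$\mathbb E\sup_x|\hat F_j(x)-\Psi_x(\zeta_j)|\le CN^{-c_1/9}.$$
Since $e^{C_1J}\le CN^{c_1/18}$, (12) now gives
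$$\mathbb E\sup_x\Big|\sum_j\lambda_j\hat F_j(x)-\Psi_x(0)\Big|\le CN^{-c}.$$

Finally, $\mathbb P(V_0\le x)\le\Psi_x(0)\le\mathbb P(V_0\le(1+\eta)x)$. By Markov's inequality and Lemma 2, the output is within $CN^{-c}$ of the $(1-\alpha)$-quantile of $V_0$, with probability $1-CN^{-c}$. That quantile is at least $c$, and it is within $Cm^{-c}$ of $q$ by the argument of Appendix A.2. This proves (1).

If $\vartheta=0$, the residue argument applied to a constant function gives $\sum_j\lambda_j=1+O(N^{-c})$. Singular subproblems have exponentially small probability by Lemma 3. By Markov's inequality, the output equals $q=0$ with probability $1-CN^{-c}$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** Let $A$ have columns $(\mathbf e_1+\mathbf e_2)/\sqrt2,\mathbf e_3,\dots,\mathbf e_{d+1}$. Let $b=(\mathbf e_1-\mathbf e_2)/\sqrt2$ and $\|z\|_\circ=|z_1|+|z|/m$. Then $K=k\,\mathbf e_1\mathbf e_1^\top$, with $k=(\kappa-3)/2>0$.

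Use the weights of Appendix A.2. Their empirical joint law converges to that of two independent Poisson(1) variables. Let $W$ be such a variable, and let $\tau=\gamma+O(\gamma^2)$ solve $\mathbb E[W\tau/(1+W\tau)]=\gamma$. Then $\nu_{1l}=1$, $\nu_{23}\to1$, and $\nu_{22},\nu_{33}$ converge to
$$\nu=\frac{\mathbb E[W^2/(1+W\tau)^2]}{(\mathbb E[W/(1+W\tau)])^2}=\frac{2-10\tau+O(\tau^2)}{1-4\tau+O(\tau^2)}=2-2\gamma+O(\gamma^2).$$
By Proposition 1 and the argument of Appendix A.2, $\sqrt m\,\mathcal E$ converges in law to $|N(0,v)|$, and $\sqrt m\,\varepsilon$ converges in probability to the $(1-\alpha)$-quantile of $|N(0,v^*)|$. Here
$$v=\frac1{1-\gamma}+k,\qquad v^*=\frac\nu{1-\gamma\nu}+\nu k-v=v-2k\gamma+O(\gamma^2).$$
For small $\gamma$ we have $v^*<v$, which proves the claim.

**Part (b).** For $L\in\{0,1\}$, choose inputs with $\hat x_0=0$, $A^\top b=\mathbf e_1$, and
$$H^{-1}=I+Lm^{-1/2}(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top).$$
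Use $\|z\|_\circ=|z_2|+|z|/m$. The vectors $v=H^{-1/2}\mathbf e_1$ and $v'=H^{-1/2}\mathbf e_2$ have unit length, and $v\cdot v'=L/\sqrt m$. With $R=\langle xx^\top\rangle^{-1}$, the second coordinate of the error is $v'\cdot(Rv-v)$.

Block inversion gives $Rv=(m/X)(v-u)$. Here $u\perp v$ is the coefficient vector obtained by regressing $x_i\cdot v$ on the other coordinates, and $X$ is the residual sum of squares. The variable $X$ is chi-squared with $m-d+1$ degrees of freedom. Each unit projection of $\sqrt{m-d+2}\,u$ in $v^\perp$ has a Student law with $m-d+2$ degrees of freedom. Therefore
$$\sqrt m\,\mathcal E\Rightarrow\big|N\big(L\gamma/(1-\gamma),(1-\gamma)^{-3}\big)\big|.$$
The two limiting quantiles differ. For some $\delta_0>0$, the two intervals $[(1-\delta_0)q,(1+\delta_0)q]$ are thus eventually disjoint.

The observations are the same function of $\tilde A_1$ in both cases. The Kullback–Leibler divergence between its two laws is $-\frac m2\log(1-1/m)\le1$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $1/(2e)$. One of them therefore exceeds $1/11$. ∎

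## Appendix D. Proof of Proposition 1

**Remark on notation.** Fix $f\in\mathcal F$, not necessarily bounded, and $\sigma\in(0,1]$. Put $F(z)=\mathbb Ef(z+\sigma\xi)$ and $Q=D^2F$, with $d\times d$ blocks $Q_{kl}$. Then $|\nabla F|\le C$ and $\|Q_{kl}\|_*\le1$. The heat equation gives $|F-f|\le\sigma^2/2$.

Write $X\lesssim X'$ if $X\le C(\sigma^{-1}\log m)^{C_0}X'$ for an absolute constant $C_0$. Write $X\approx X'$ if $|X-X'|\lesssim m^{-1/13}$. The letter $t$ no longer denotes the iteration count.

### D.1 High-level proof

We combine Stein's method with leave-one-out identities of the kind used by El Karoui and Purdom (2018). Lemmas 3–5 are proved in Appendix D.2.

**Step 1: Leaving out a row.** Until the last step, redefine
$$R_l=\big(\langle w_lxx^\top\rangle+I/m\big)^{-1},\qquad\theta_l=R_l\big(\langle w_lxy\rangle-\mu/\rho_l\big).$$
Fix a row $i$ and suppress its index. A superscript minus means that this row is omitted from both sums, and $\mathbb E_i$ integrates over this row only. Put
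$$\Lambda=1+\max_l\|R_l^-\|_{\rm op},\qquad\Theta=1+\max_l|\theta_l^-|.$$

We always have $\Lambda\le m+1$. Lemma 3 therefore bounds every moment of $\Lambda$, even if a second row is omitted. Also,
$$|\theta_l^-|\le\Lambda+\Big(\Lambda m^{-1}\sum_{j\ne i}w_{lj}y_j^2\Big)^{1/2}.$$
Apply Jensen's inequality to this sum, and in its $j$th term enlarge $\Lambda$ by omitting row $j$. This gives
$$\mathbb E[\Lambda^p\Theta^8]\le C_p\quad\text{for every fixed }p.\tag{13}$$
We use (13) to integrate all conditional bounds below.

Define $\varphi_l(u)=w_l/(1+w_lu)$, so that $\pi_l=\varphi_l(\tau_l)$. This function and its first two derivatives are $\lesssim1$ in absolute value on $[0,\infty)$. Set
$$h_l=\frac{x^\top R_l^-x}m,\quad r_l=r-U\theta_l^-,\quad n_l=\mu-\theta_l^-,\quad e_l=s\cdot r_l,\quad t_l=\varphi_l(h_l)e_l.$$
The Sherman–Morrison formula and the normal equations give
$$R_l=R_l^--\frac{\varphi_l(h_l)}mR_l^-xx^\top R_l^-,\qquad\theta_l=\theta_l^-+\frac{t_l}mR_l^-x,\qquad\langle t_lx\rangle=\frac\mu{\rho_l}+\frac{\theta_l}m.\tag{14}$$

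**Step 2: Traces.** Drop the index $l$, and put $\bar h={\rm tr}R^-/m$ and $\hat\tau={\rm tr}R/m$. We claim that
$$(\mathbb E_i|h-\bar h|^4)^{1/4}\le C\Lambda m^{-1/2},\qquad\|\bar h-\tau\|_{L^2}\lesssim m^{-1}.\tag{15}$$
The first bound follows from (3).

For the second, (14) gives $\bar h-\hat\tau=\varphi(h)x^\top(R^-)^2x/m^2$. This quantity lies in $[0,\Lambda/m]$, and by (3) its conditional variance is $\lesssim\Lambda^6m^{-3}$. The Efron–Stein inequality yields ${\rm Var}\,\hat\tau\lesssim m^{-2}$.

Taking the trace in the definition of $R$ gives $\gamma=\hat\tau/m+\langle h\varphi(h)\rangle$. With $\tau_0=\mathbb E\hat\tau\le C$, both $|\mathbb Eh-\tau_0|$ and $\mathbb E(h-\tau_0)^2$ are $\lesssim1/m$. Taylor expansion at $\tau_0$ therefore gives $|\langle\tau_0\varphi(\tau_0)\rangle-\gamma|\lesssim1/m$. The derivative of $u\mapsto\langle u\varphi(u)\rangle$ is at least $(1+u\log m)^{-2}$. Hence $|\tau_0-\tau|\lesssim1/m$, proving (15).

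**Step 3: An approximate Stein identity.** Fix $k$ and define
$$\psi=t_kx-\pi_k(\mu-\theta_k)=t_k(I+\pi_kR_k^-/m)x-\pi_kn_k.$$
By (14), $\langle\psi\rangle=(\rho_k^{-1}+m^{-1})\theta_k$ and $Z-Z^-=m^{-1/2}(t_lR_l^-x)_{l\le3}$.

Apply Lemma 4 conditionally on the other rows, at $z=Z^-$. Use the scalars $\Lambda t_l$, the matrices $R_l^-U^\top/\Lambda$ placed in block $l$, and the envelope $W=\Lambda(\Theta+|t|)$. This envelope dominates both $|t_k|$ and $|n_k|$, and $\mathbb E_iW^8\lesssim\Lambda^8\Theta^8$. We obtain
$$\sqrt m\,\mathbb E[\psi\cdot\nabla_kF(Z)]\approx\sqrt m\,\mathbb E[\mathbb E_i\psi\cdot\nabla_kF(Z^-)]+\sum_l\mathbb E[t_l\psi^\top Q_{kl}(Z^-)R_l^-x].\tag{16}$$

For the first term, note that $\mathbb E_i[e_kx]=n_k$. For a unit vector $u$, (4) and (15) give
$$|\mathbb E_i[(u\cdot x)e_k(h_k-\bar h_k)]|\le C\Lambda\Theta/m,\qquad\mathbb E_i[|(u\cdot x)e_k|(h_k-\bar h_k)^2]\le C\Lambda^2\Theta/m.$$
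Expanding $\varphi_k$ at $\bar h_k$ thus gives $|\mathbb E_i\psi|\lesssim\Lambda^3\Theta(m^{-1}+|\bar h_k-\tau_k|)$. The first term on the right of (16) is therefore $\lesssim m^{-1/2}$ in absolute value.

In the second term, replace $t_l$ by $\pi_le_l$ and $\psi$ by $\pi_k(e_kx-n_k)$. By (3), (15) and Hölder's inequality, the cost is $\lesssim m^{-1/2}$. Averaging over rows gives
$$\mathbb E[Z_k\cdot\nabla_kF(Z)]\approx\rho_k\sum_l\Big\langle\pi_k\pi_l\,\mathbb E\,{\rm tr}\big(Q_{kl}(Z^-)R_l^-\Omega_{kl}\big)\Big\rangle,\tag{17}$$
where
$$\Omega_{kl}=\mathbb E_i[e_lx(e_kx-n_k)^\top]=(r_k\cdot r_l)I+n_kn_l^\top+(\kappa-3)U^\top{\rm diag}(r_k\circ r_l)U.$$

**Step 4: A bound in every seminorm.** The right side of (17) is $\lesssim1$. Take $\sigma=1$ and $f(z)=\mathbb E\|z_k+\xi\|$, which lies in $\mathcal F$ by (11). Convexity gives $\|Z_k\|\le F(Z)\le F(0)+Z_k\cdot\nabla_kF(Z)$, so $\mathbb E\|Z_k\|\lesssim1$.

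By (14), $\theta_k-\theta_k^-$ has conditional $L^4$ norm $\lesssim\Lambda\Theta m^{-1/2}$. Using this, $\|\theta_k^-\|\le2\Theta$, and Cauchy–Schwarz, we obtain
$$\mathbb E\|\theta_k\|+\mathbb E\|\theta_k^-\|\lesssim m^{-1/2},\qquad\mathbb E[\Lambda\Theta\|\theta_k^-\|]\lesssim m^{-1/4}.\tag{18}$$
By scaling, (18) holds for every seminorm with $\mathbb E\|\xi\|\lesssim1$. This includes $|\mu\cdot z|$ and $\|Uz\|_\infty$. For the latter, the rows $u_j$ of $U$ satisfy $\sum_j|u_j|^p\le d$ for $p\ge2$, so taking $p=\log m$ gives $\mathbb E\|U\xi\|_\infty\le C\sqrt{\log m}$.

**Step 5: Inner products.** Put
$$\Gamma=\theta_k\cdot\theta_l,\qquad\Gamma_*=\frac{\gamma\nu_{kl}}{1-\gamma\nu_{kl}},\qquad\phi=\tanh(\Gamma-\Gamma_*).$$
By (14),
$$\big\langle\phi\,t_k(x\cdot\theta_l^-+t_lh_l)\big\rangle=\phi\,(\mu\cdot\theta_l/\rho_k+\Gamma/m).$$
The conditional $L^2$ norm of $\Gamma-\Gamma^-$ is $\lesssim\Lambda^2\Theta^2m^{-1/2}$. Together with (15), this lets us replace $\phi$ by $\phi^-$ and each $h$ by its $\tau$ on the left, at an expected cost $\lesssim m^{-1/2}$. The conditional mean of the resulting summand is
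$$\phi^-\big(\pi_k\,n_k\cdot\theta_l^-+\pi_k\pi_l\tau_l\,r_k\cdot r_l\big),\qquad r_k\cdot r_l=1-\mu\cdot(\theta_k^-+\theta_l^-)+\Gamma^-.$$
Remove the terms containing $\mu$ by (18), and restore the omitted row. Since $\langle\pi_k\pi_l\rangle\tau_l=\gamma\nu_{kl}/\rho_k$, the result is
$$(1-\gamma\nu_{kl})\,\mathbb E[(\Gamma-\Gamma_*)\tanh(\Gamma-\Gamma_*)]\lesssim m^{-1/2}.$$
Now $u\tanh u\ge c\min(u^2,|u|)$, so $\mathbb E|\Gamma-\Gamma_*|\lesssim m^{-1/4}$. Cauchy–Schwarz then gives
$$\mathbb E\big[\Lambda\,|r_k\cdot r_l-(1-\gamma\nu_{kl})^{-1}|\big]\lesssim m^{-1/8}.\tag{19}$$

**Step 6: Replacing $\Omega_{kl}$.** We replace $\Omega_{kl}$ in (17) by the deterministic matrix
$$M=(1-\gamma\nu_{kl})^{-1}I+\mu\mu^\top+K.$$
The identity term is controlled by (19). The kurtosis term is controlled by (18) for $\|Uz\|_\infty$. Writing $Q_{kl}=Q_{kl}(Z^-)$, the error in the rank-one term is
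$$-(\theta_l^-)^\top Q_{kl}R_l^-n_k-\mu^\top Q_{kl}R_l^-\theta_k^-.$$

Since $|u\cdot\nabla_kf|\le\|u\|$, Gaussian integration by parts gives $|Q_{kl}^\top u|\le\|u\|/\sigma$. The first summand is thus controlled by (18).

For the second, write
$$\theta_k^-=R_k^-\Big(\frac1m\sum_{j\ne i}w_{kj}(x_jy_j-\mu)+\Big(1-\frac1{\rho_k}-\frac{w_{ki}}m\Big)\mu\Big).$$
The vector in parentheses has $L^2$ norm at most $C\sqrt\gamma$, by (5), $\langle w_k^2\rangle\le3$ and $0\le1-1/\rho_k\le3\tau_k$. Since $\nu_{kl}\le C$, this summand contributes at most $C|\mu|\sqrt\gamma$ to (17), with no factor of $\sigma^{-1}$ or $\log m$.

**Step 7: Replacing the inverse.** Put $I_i=\mathbb E\,{\rm tr}(MQ_{kl}(Z^-)R_l^-)$. Lemma 4 allows us to replace $Q_{kl}(Z^-)$ here by $Q_{kl}(Z)$. Together with (3), it also gives $\mathbb E|x^\top R_l^-MQ_{kl}(Z)R_l^-x|\lesssim1$. By (14),
$$I_i\approx I_*:=\mathbb E\,{\rm tr}(MQ_{kl}(Z)R_l)\quad\text{uniformly in }i.$$
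Next, (14) implies $I=R_l/m+\langle\varphi_l(h_l)R_l^-xx^\top\rangle$. Using Lemma 4 and (15) once more,
$$\mathbb E\,{\rm tr}(MQ_{kl}(Z))\approx\big\langle\mathbb E[\varphi_l(h_l)x^\top MQ_{kl}(Z)R_l^-x]\big\rangle\approx\langle\pi_lI_i\rangle\approx I_*/\rho_l.$$
Substituting in (17) and summing over $k$ proves
$$\big|\mathbb E[Z\cdot\nabla F(Z)-{\rm tr}(\boldsymbol\Sigma D^2F(Z))]\big|\le C(\sigma^{-1}\log m)^{C_0}m^{-1/13}+C|\mu|\sqrt\gamma.\tag{20}$$

**Step 8: Conclusion.** Take $Y$ independent of $Z$, and put $F_u(z)=u^{-1}\mathbb EF(uz+\sqrt{1-u^2}\,Y)$. Gaussian integration by parts gives
$$\mathbb EF(Z)-\mathbb EF(Y)=\int_0^1\mathbb E[Z\cdot\nabla F_u(Z)-{\rm tr}(\boldsymbol\Sigma D^2F_u(Z))]\,du.$$
The function $F_u$ is the smoothing at scale $\sigma$ of $z\mapsto u^{-1}\mathbb Ef(uz+\sqrt{1-u^2}(Y+\sigma\xi))$, which belongs to $\mathcal F$. Thus (20) bounds the integrand. Choose $\sigma$ to be a small absolute negative power of $m$, and use $|F-f|\le\sigma^2/2$.

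It remains to remove the regularization. By Lemma 3, outside an event of probability $Ce^{-cm}$, doing so changes $Z_l$ by at most $C|\theta_l|/\sqrt m$. For $|f|\le1$, the effect on $\mathbb Ef(Z)$ is $O(m^{-1/2})$. ∎

### D.2 Lemmas supporting the proof of Proposition 1

The first lemma adapts the barrier argument of Srivastava and Vershynin (2013), with the regularity shifts of Chafaï and Tikhomirov (2018).

**Lemma 3.** *Fix $\epsilon>0$. If $k\ge(1+\epsilon)d$, then $\lambda_{\min}(\sum_{i\le k}x_ix_i^\top)\ge ck$ with probability at least $1-Ce^{-ck}$, where $C,c$ may depend on $\epsilon$.*

*Proof.* Put $p=2/\epsilon$, and let $\zeta>0$ be a small constant. Add the vectors one at a time. For the current sum $G$, we maintain a barrier $\ell<\lambda_{\min}(G)$ such that $T=(G-\ell I)^{-1}$ has non-increasing trace. Start at $\ell=-d/p$, where ${\rm tr}\,T=p$.

Before each addition, if $\|T\|_{\rm op}>\zeta^2$, lower $\ell$ by $\zeta^{-2}$. This restores $\|T\|_{\rm op}\le\zeta^2$ and reduces the trace by at least $\zeta^2/2$. Then add $xx^\top$ and raise $\ell$ by
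$$a=(1-\zeta)^2\,\frac{\min(X,1/\zeta)}{1+x^\top Tx},\qquad X=\frac{x^\top T^2x}{{\rm tr}\,T^2}.$$
The matrix $T'=(G-(\ell+a)I)^{-1}$ commutes with $T$ and satisfies $T\preceq T'\preceq T/(1-\zeta)$. The trace therefore changes by
$$a\,{\rm tr}(TT')-\frac{x^\top T'^2x}{1+x^\top T'x}\le\frac{a\,{\rm tr}\,T^2}{1-\zeta}-\frac{(1-\zeta)X\,{\rm tr}\,T^2}{1+x^\top Tx}\le0.$$
Consequently, the downward shifts total at most $2p\zeta^{-4}$.

Conditionally on the past, $\mathbb EX=1$, $\mathbb EX^2\le C$, and $\|x^\top Tx-{\rm tr}\,T\|_{L^2}\le C\zeta\sqrt p$. Hence the conditional mean of $a$ is at least $(1+p)^{-1}-C\zeta$. Also $0\le a\le1/\zeta$ and $d/p\le k/(p+2)$. For small $\zeta$, Azuma's inequality shows that the final barrier is at least $ck$ with the stated probability. ∎

For the remaining lemmas, fix $z$ and define the Taylor remainder
$$\Delta(v)=F(z+v)-F(z)-v\cdot\nabla F(z)-\tfrac12v^\top Q(z)v.$$
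When $d$ is proportional to $m$, removing a row moves $Z$ by a vector whose length is of order one. The next lemma shows that a second-order expansion is nevertheless accurate.

**Lemma 4.** *Let $P_1,\dots,P_5$ be deterministic $3d\times n$ matrices of operator norm at most one. Let $t\in\mathbb R^3$ and $W\ge1+|t|$ be arbitrary functions of $s$, and put $v=m^{-1/2}\sum_{l\le3}t_lP_ls$. Then*
$$\mathbb E\big[W\sqrt m\,|P_4s\cdot\nabla\Delta(v)|\big]+\mathbb E\big|(P_4s)^\top D^2\Delta(v)P_5s\big|\lesssim m^{-1/13}\,\mathbb EW^8.$$
*The same bound holds for $\mathbb E[W\sqrt m|u\cdot\nabla\Delta(v)|]$ and $\mathbb E|{\rm tr}(MD^2\Delta(v))|$, for deterministic $u$ and $M$ with $|u|\le1$ and $\|M\|_{\rm op}\le1$.*

*Proof.* The last two bounds follow from the displayed one. Append independent coordinates to $s$, let $P_4,P_5$ act only on them, and integrate over these coordinates first.

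For $u\in\mathbb R^5$, put $g(u)=m\Delta(m^{-1/2}\sum_lu_lP_ls)$. We must bound $W\partial_4g$ and $\partial_4\partial_5g$ at $u_0=(t,0,0)$. Let $T=m^{1/6}$, and consider first the event where $W\le T$ and $\max_l|P_ls|^2\le4m$.

On this event, derivatives of $g$ of any fixed order $p\ge3$ are $\lesssim m$. Let $\mathcal C$ be the cube of side $\ell=m^{-1/1000}$ centered at $u_0$, and take $p=2002$. On $\mathcal C$, the function $g$ differs from its Taylor polynomial of degree $p-1$ by $\lesssim m\ell^p$. Equivalence of norms on polynomials of that degree gives, after scaling,
$$|\partial_4g(u_0)|+|\partial_4\partial_5g(u_0)|\lesssim\ell^{-9/2}\|g\|_{L^2(\mathcal C)}+m\ell^{p-2}\lesssim\ell^{-9/2}W^3\Xi+m^{-1},$$
where
$$\Xi^2=\int_{[-2T,2T]^3\times[-1,1]^2}(1+|u|)^{-6}g(u)^2\,du.$$
Lemma 5 gives $\mathbb Eg(u)^2\lesssim(1+|u|)^8/m$, so $\mathbb E\Xi^2\lesssim T^5/m=m^{-1/6}$. By Cauchy–Schwarz, this event contributes $\lesssim\ell^{-9/2}m^{-1/12}\mathbb EW^8\le m^{-1/13}\mathbb EW^8$.

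Off this event, bound the sum of the two integrands by
$$CW\sqrt m|P_4s|+W^2\sum_{l\le3}|(P_4s)^\top Q(z)P_ls|+2|P_4s||P_5s|.$$
By (3), the quadratic forms have bounded $L^4$ norms, $|P_ls|$ has $L^8$ norm at most $C\sqrt m$, and $\mathbb P(|P_ls|^2>4m)\le Cm^{-2}$. By Hölder's inequality, the event $\max_l|P_ls|^2>4m$ contributes at most $Cm^{-1/2}\mathbb EW^8$. The remaining event, on which $W>T$, contributes at most $C(mT^{-7}+T^{-4})\mathbb EW^8$. ∎

**Lemma 5.** *If $P$ is a deterministic $3d\times n$ matrix with $\|P\|_{\rm op}\le L/\sqrt m$ and $1\le L\le m^{1/4}$, then $\|\Delta(Ps)\|_{L^2}\lesssim L^4m^{-3/2}$.*

*Proof.* Put $\lambda=L/\sqrt m$ and $\omega=\lambda^2\sqrt m$, so that $\lambda\le\omega\le1$. The required bound is $\lambda^2\omega$. Tensors carry the Frobenius norm. Let $p_j$ be the columns of $P$, and put $T_k=\sum_jp_j^{\otimes k}$. For $k\ge2$,
$$\sum_j|p_j|^k\le3m\lambda^k,\qquad\|T_k\|_F^2=\sum_{j,j'}(p_j\cdot p_{j'})^k\le3m\lambda^{2k}=3(\lambda^{k-2}\omega)^2.$$

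If a Hilbert-valued function is bounded by one, the $k$th derivative of its Gaussian smoothing has Frobenius norm at most $\sqrt{k!}\,\sigma^{-k}$. This is Bessel's inequality for Hermite polynomials. Applied to $D^2f$ and ${\rm tr}(T_2D^2f)$, it gives, for fixed $k\ge0$,
$$\|D^kQ\|_F\lesssim1,\qquad\|D^k{\rm tr}(T_2Q)\|_F\lesssim\lambda^2.\tag{21}$$

We use two estimates for smooth Hilbert-valued functions $g$ with $g(0)=0$:
$$|\mathbb Eg(Ps)|\le C\sum_{k=2}^5\sup_{0\le u\le1}\big|\mathbb ED^kg(uPs)[T_k]\big|+C\lambda^2\omega^2\sup\|D^6g\|_F,\tag{22}$$
$$\|g(Ps)-\mathbb Eg(Ps)\|_{L^2}\le C\sum_{k=1}^3\lambda^k\|D^kg(Ps)\|_{L^2}+C\lambda^2\omega\sup\|D^4g\|_F.\tag{23}$$

For (22), differentiate $\mathbb Eg(uPs)$ in $u$. In each coordinate, apply the cumulant expansion
$$\mathbb E[s_jh(s_j)]=\sum_{k=1}^4\frac{\kappa_{k+1}}{k!}\mathbb Eh^{(k)}(s_j)+O(\sup|h^{(5)}|),$$
where $s_j$ is the $j$th entry of $s$ and $\kappa_k$ are its cumulants (see Lytova and Pastur, 2009). The expansion is exact for quartic polynomials and follows in general from Taylor's theorem.

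For (23), freeze all coordinates but the $j$th, and expand to third order about any value $s_j'\in[-2,2]$. The conditional variance is at most
$$C\sum_{k=1}^3|D^kg[p_j^{\otimes k}]|^2+C|p_j|^8\sup\|D^4g\|_F^2,$$
with the derivatives in the sum evaluated at $s_j=s_j'$. Average $s_j'$ over the law of $s_j$ conditioned on $[-2,2]$, an event of probability at least $3/4$. Then apply the Efron–Stein inequality and the bound $\sum_j|D^kg[p_j^{\otimes k}]|^2\le\lambda^{2k}\|D^kg\|_F^2$.

We apply (22) and (23) in three stages. Each conclusion also holds with $uP$ in place of $P$, for $0\le u\le1$.

*Second derivatives.* Take $g=D^2\Delta$, and then $g=\lambda^{-2}{\rm tr}(T_2D^2\Delta)$. By (21), the means are $\lesssim\omega$ and the standard deviations are $\lesssim\lambda$. Thus
$$\|D^2\Delta(Ps)\|_{L^2}\lesssim\omega,\qquad\|{\rm tr}(T_2D^2\Delta(Ps))\|_{L^2}\lesssim\lambda^2\omega.\tag{24}$$

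*First derivatives.* Take $g=\nabla\Delta$. The term $k=2$ in (22) is $\lesssim\lambda^2$ by (21), and the other terms are $\lesssim\lambda\omega$. With (23) and (24), this gives $\|\nabla\Delta(Ps)\|_{L^2}\lesssim\lambda\omega$.

*Function values.* Take $g=\Delta$. The preceding stages bound the right side of (23) by $\lesssim\lambda^2\omega$. In (22), the term $k=2$ is controlled by (24), while the terms $k=4,5$ and the remainder are controlled by (21). For $k=3$, integration by parts gives, at any point $z'$,
$$|D^3F(z')[T_3]|=\frac1\sigma\Big|\mathbb E\,{\rm tr}\Big(D^2f(z'+\sigma\xi)\sum_j(\xi\cdot p_j)p_jp_j^\top\Big)\Big|\le\frac{\lambda^2}\sigma\,\mathbb E\max_j|\xi\cdot p_j|\lesssim\lambda^3.$$
The last step uses $\sum_j|p_j|^k\le3m\lambda^k$ with $k=\log m$. Since $\lambda\le\omega$, the proof is complete. ∎
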